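\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Minimax Rates for Learning Causal Models by Importance Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric instrumental variable regression when a model for the conditional density ratio is available. Kato et al.\ bounded the projected mean squared error of their importance weighting estimator by a quantity of order $n^{-1/(2+\gamma)}$, where $\gamma$ is the entropy exponent of the ratio class. We show that the same estimator attains the square of their bound. The structural class enters only through its squared global Rademacher complexity, which can be polynomially smaller than the squared critical radius used in existing analyses. If that class has entropy exponent $\alpha$, the rate is $n^{-2/\max\{\alpha,2+\gamma\}}$, and we prove a matching lower bound for all estimators. We also determine the minimax rates when the modeled ratio omits the outcome and when both ratios are modeled. In the last case, the structural function only needs to be bounded.
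\end{abstract}

\section{Introduction}
Suppose that we want to learn how earnings respond to schooling. Unobserved ability affects both, so a regression of one on the other does not answer the question. An instrumental variable (IV), such as a change in compulsory schooling laws, provides a conditional moment restriction that the causal relationship must satisfy. Nonparametric IV (NPIV) regression solves this restriction over a flexible class of functions \citep{NP03,AC03}. The way a reform shifts the distribution of the data may be simple even when the causal relationship is complicated. It is then natural to ask how much each source of complexity costs.

\citet{Kato22} describe the shift by a conditional density ratio. They estimate this ratio over a class $\cR$ and use it as an importance weight to fit the structural function over a class $\cF$. Let $\alpha$ and $\gamma$ be the entropy exponents of $\cF$ and $\cR$. For $\alpha<2$, their main theorem bounds the projected mean squared error (MSE) by order $n^{-1/(2+\gamma)}$. Analyses of other estimators based on critical radii give the regression rate $n^{-2/(2+\max\{\alpha,\gamma\})}$, where $\gamma$ now refers to the auxiliary class of the method \citep{Dikkala20,Bennett23,Ghassami25}.

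In this paper, we show that importance weighting is polynomially faster than the regression rate whenever $\alpha>\gamma$, and that its rate is optimal. In particular, the structural class has no effect on the rate until $\alpha$ exceeds $2+\gamma$. Table~\ref{tab} summarizes the comparison.

We make three contributions: (i) we prove an oracle inequality for the estimator of \citet{Kato22} that squares their bound, without sample splitting and without their VC, identification, and realizability assumptions; (ii) we prove matching lower bounds, both in terms of entropy exponents for arbitrary estimators and class by class for estimators with values in $\cF$; (iii) we find the minimax rates for two related ratio models, which quantifies the benefit of including the outcome in the ratio.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Result & Projected MSE & $\alpha=3/2,\ \gamma=1/2$\\
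\midrule
\citet{Kato22}, Theorem 1 & $n^{-1/(2+\gamma)}$ & $n^{-2/5}$\\
Critical radii of the hypothesis classes & $n^{-2/(2+\gamma)}+n^{-2/(2+\alpha)}$ & $n^{-4/7}$\\
\midrule
Theorem~\ref{thm:minimax}(a): the ratio of Kato et al. & $n^{-2/(2+\gamma)}+n^{-2/\alpha}$ & $n^{-4/5}$\\
Theorem~\ref{thm:minimax}(b): the ratio without the outcome & $n^{-2/(2+\gamma)}+n^{-(\alpha+2)/(2\alpha+2)}$ & $n^{-7/10}$\\
Theorem~\ref{thm:minimax}(c): both ratios & $n^{-2/(2+\gamma)}$ & $n^{-4/5}$\\
\bottomrule
\end{tabular}
\caption{The first two rows are upper bounds for classes with finite entropy integrals. The last three are minimax rates for all $\alpha,\gamma>0$.}
\label{tab}
\end{table}

\section{Setup and notation}
We observe $n\ge4$ i.i.d.\ copies $(Y_i,X_i,Z_i)$ of $(Y,X,Z)$, where
\[
Y=f^*(X)+\varepsilon,\qquad \E[\varepsilon|Z]=0 .
\]
Write $W=(Y,X)$. The laws of $(W,Z)$, $W$, $X$, and $Z$ are $O$, $P$, $P_X$, and $Q$. The empirical laws of $W$ and $Z$ are $P_n$ and $Q_n$, and $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm. The \emph{conditional density ratio} and the \emph{treatment ratio} are
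\[
r^*(w|z)=\frac{p(y,x|z)}{p(y,x)},\qquad q^*(x|z)=\frac{p(x|z)}{p(x)} .
\]
Formally, they are the densities of $(W,Z)$ and $(X,Z)$ with respect to $P\times Q$ and $P_X\times Q$. Lebesgue densities are not needed. Define $Th(z)=\E[h(X)|Z=z]=\int h(x)q^*(x|z)\,dP_X(x)$. The projected MSE is
\[
\cL(f)=\|T(f-f^*)\|_Q^2=\E\big[\E[Y-f(X)|Z]^2\big].
\]

Let $\cN(u,\mathcal G)$ be the sup-norm covering number of a class $\mathcal G$, with centers in $\mathcal G$. Fix $A\ge1$. We say that $\mathcal G$ has \emph{entropy exponent} $\alpha>0$ if $\log\cN(u,\mathcal G)\le Au^{-\alpha}$ for all $u>0$. With independent uniform signs $\sigma_i$, the Rademacher complexity of $\cF$ is
\[
\Rad_n(\cF)=\E\sup_{f\in\cF}\frac1n\sum_{i=1}^n\sigma_if(X_i).
\]
Throughout, spaces are standard Borel, suprema are assumed measurable, and minimizers are assumed to exist. The positive constants $c,C$ may change from line to line. They depend only on the bound $B$ introduced below, and on $A,\alpha,\gamma$ when entropy exponents are assumed.

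\section{Preliminaries and literature review}

\subsection{NPIV by importance weighting}
\citet{Kato22} start from the identity $\E[Y-f(X)|Z=z]=\int(y-f(x))r^*(w|z)\,dP(w)$. They fit the ratio by least squares, following \citet{Kanamori09}, and then minimize the weighted moments on the same sample:
\begin{align}
\hat r&\in\argmin_{r\in\cR}\Big\{\frac1{2n^2}\sum_{i,j=1}^nr(W_i|Z_j)^2-\frac1n\sum_{i=1}^nr(W_i|Z_i)\Big\},\label{eq:rhat}\\
\hat f&\in\argmin_{f\in\cF}J_n(f,\hat r),\qquad J_n(f,r)=\frac1n\sum_{j=1}^n\Big(\frac1n\sum_{i=1}^n(Y_i-f(X_i))\,r(W_i|Z_j)\Big)^2.\label{eq:fhat}
\end{align}
Let $\mathcal C_B(\mathcal G)=\int_0^B\sqrt{\log\cN(u,\mathcal G)}\,du$. For bounded VC classes that contain $f^*$ and $r^*$, with $\cR$ of entropy exponent $\gamma$, their Theorem~1 states
\begin{equation}\label{eq:old}
\cL(\hat f)\le c\,\frac{\mathcal C_B(\cF)+\mathcal C_B(\cR)}{\sqrt n}+\mathcal O_p\Big(\max\Big\{\sqrt{\frac{\log(1/\delta)}n},\ n^{-1/(2+\gamma)}\Big\}\Big).
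\end{equation}

\subsection{Error bounds for other approaches}
{\bf Adversarial estimators.}
\citet{Dikkala20} bound the projected MSE by a squared critical radius when a class of test functions contains $T(\cF-f^*)$. \citet{Bennett23} and \citet{Shen26} analyze regularized versions under source conditions, and \citet{Tan26} study adaptive tuning. These results do not require a bounded density ratio, which is essential for ours.

{\bf Estimated first stages.}
\citet{Li24} model a bounded conditional density of $X$ given $Z$, and their rates involve the larger of the two critical radii. \citet[Theorem~3]{Ghassami25} bound the projected MSE of a debiased estimator by squared nuisance errors and squared critical radii, including that of the image of $\cF$ under an estimate of $T$. The closest work to Theorem~\ref{thm:minimax}(c) is \citet{Fonseca24}, who use estimates of $q^*$, $T$, and $\E[Y|Z]$ in a functional gradient method. Their bound needs no entropy condition on $\cF$, but it involves the first power of the nuisance errors and an $n^{-1/2}$ term after $n$ steps. Lemma~\ref{lem:invert} has squared errors and a $(\log n)/n$ term.

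{\bf Link conditions.}
Rates faster than the regression rate are known when $T$ is assumed to smooth along the scale that defines $\cF$ \citep{CR11,Kim25}. The exponent in Theorem~\ref{thm:minimax}(b) corresponds to smoothing by half the dimension of $X$. We obtain it for general classes from boundedness of the ratio alone.

{\bf Kernel moment criteria.}
\citet{Zhang23} minimize a Hilbert norm of the empirical moment, defined by a fixed kernel. We view $J_n$ in the same way. The kernel induced by $r^*$ is special because its population criterion is exactly the projected MSE.

\section{Estimation error analysis}\label{sec:upper}
We use the following conditions, with a constant $B\ge2$.

\begin{assumption}\label{a1}
The ratio $r^*$ exists and is bounded by $B$.
\end{assumption}
\begin{assumption}\label{a2}
$\E\exp(\varepsilon^2/B^2)\le2$ and $\|f^*\|_\infty\le B$.
\end{assumption}
\begin{assumption}\label{a3}
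All functions in $\cF$ and $\cR$ are bounded by $B$ in absolute value.
\end{assumption}

Let $\rho_n>0$ be any number such that
\begin{equation}\label{eq:rho}
\int_0^{\rho_n}\sqrt{\log\cN(u,\cR)}\,du\le\sqrt n\,\rho_n^2 .
\end{equation}
The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{MSE of the conditional density ratio}
The first lemma is a localized least-squares bound. It extends Lemma~1 of \citet{Kato22} to misspecified classes. It also controls the error on the $n^2$ observed pairs, which lets us reuse the sample.

\begin{lemma}\label{lem:ratio}
Under Assumptions~\ref{a1} and~\ref{a3}, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat r-r^*\|^2_{P\times Q}+\|\hat r-r^*\|^2_{P_n\times Q_n}\le C\Big(\inf_{r\in\cR}\|r-r^*\|^2_{P\times Q}+\rho_n^2+\frac{\log(n/\delta)}n\Big).
\]
\end{lemma}

\subsection{Projected MSE of the structural function}
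The bound \eqref{eq:old} comes from the uniform deviation of a quadratic criterion. We control its square root, which is the norm of an average of bounded vectors weighted by residuals. The deviation of this average does not depend on the dimension of the vectors.

\begin{lemma}\label{lem:criterion}
Under Assumptions~\ref{a1}--\ref{a3}, for any $\delta\in(e^{-n},1)$, with probability at least $1-\delta$, the following holds simultaneously for all $f\in\cF$ and all real functions $r$:
\[
\Big|J_n(f,r)^{1/2}-\|T(f-f^*)\|_{Q_n}\Big|\le C\Big(\Rad_n(\cF)+\|r-r^*\|_{P_n\times Q_n}+\sqrt{\frac{\log(n/\delta)}n}\Big).
\]
\end{lemma}

The two lemmas lead to the main upper bound.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, for any $\delta\in(0,1)$, the estimator \eqref{eq:rhat}--\eqref{eq:fhat} satisfies, with probability at least $1-\delta$,
\[
\cL(\hat f)\le C\Big(\inf_{f\in\cF}\cL(f)+\inf_{r\in\cR}\|r-r^*\|^2_{P\times Q}+\Rad_n(\cF)^2+\rho_n^2+\frac{\log(n/\delta)}n\Big).
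\]
In particular, if $f^*\in\cF$, $r^*\in\cR$, and $\cR$ has entropy exponent $\gamma<2$, then
\begin{equation}\label{eq:new}
\cL(\hat f)\le C\Big(\frac{\mathcal C_B(\cF)^2}n+n^{-2/(2+\gamma)}+\frac{\log(1/\delta)}n\Big).
\end{equation}
\end{theorem}

We draw two conclusions: (i) each term of \eqref{eq:new} is the square of a term of \eqref{eq:old}; (ii) every structural class with a finite entropy integral contributes only $\mathcal O(1/n)$, even if it is infinite dimensional. As another example, take depth-$D$ ReLU networks on the unit ball, clipped to $[-B,B]$, whose layers have Frobenius norms at most $M_1,\dots,M_D$. Then $\Rad_n(\cF)^2\le CD\prod_lM_l^2/n$ at any width \citep{Golowich18}.

\subsection{From projected MSE to MSE}
If $\|f-f^*\|_{P_X}^2\le\tau^2\cL(f)$ on $\cF$, as in \citet[Section~5.3]{Kato22}, then Theorem~\ref{thm:main} bounds the MSE after multiplication by $\tau^2$. Alternatively, the usual Tikhonov argument applies under a source condition.

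\begin{corollary}\label{cor:mse}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, $f^*\in\cF$, $r^*\in\cR$, and $f^*=(T^*T)^{\beta/2}v$ with $\beta\in(0,1]$ and $\|v\|_{P_X}\le B$. Let $\Delta\in(0,1]$ satisfy $\Delta^2\ge\Rad_n(\cF)^2+\rho_n^2+\log(n/\delta)/n$. Let $\hat f_\lambda$ minimize $J_n(f,\hat r)+\lambda\|f\|_{P_n}^2$ over $\cF$, with $\lambda=\Delta^{2/(1+\beta)}$. Then, with probability at least $1-\delta$,
\[
\cL(\hat f_\lambda)\le C\Delta^2,\qquad\|\hat f_\lambda-f^*\|_{P_X}^2\le C\Delta^{2\beta/(1+\beta)}.
\]
\end{corollary}

The exponent $2\beta/(1+\beta)$ is that of \citet{Bennett23}, with $\Delta$ in place of their critical radius. We do not claim that this MSE bound is optimal.

\section{Minimax optimality}\label{sec:lower}
We now show that the rate for the projected MSE cannot be improved, and we examine how it depends on which ratio is modeled. The proofs are in Appendix~\ref{app:lower}.

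\subsection{Minimax rates for three ratio models}
Among the laws with $|Y|\le B$ and $f^*\in\cF$, let $\mathcal P_a$ consist of those with $r^*\in\cR$, and let $\mathcal P_b$ consist of those with $q^*\in\cR$. Here $q^*$ is viewed as a function that ignores $y$. Let $\mathcal P_c=\mathcal P_a\cap\mathcal P_b$, and define
\[
\mathfrak M_n^m=\sup_{\cF,\cR}\ \inf_{\tilde f}\ \sup_{O\in\mathcal P_m}\E\,\cL(\tilde f),\qquad m\in\{a,b,c\}.
\]
The first supremum is over classes that satisfy Assumption~\ref{a3} and have entropy exponents $\alpha$ and $\gamma$. The estimator $\tilde f$ may depend on both classes, and it need not be bounded or belong to $\cF$.

\begin{theorem}\label{thm:minimax}
For all $\alpha,\gamma>0$,
\[
\text{(a)}\ \ \mathfrak M_n^a\asymp n^{-2/\max\{\alpha,\,2+\gamma\}},\qquad
\text{(b)}\ \ \mathfrak M_n^b\asymp n^{-\frac2{2+\gamma}}+n^{-\frac{\alpha+2}{2\alpha+2}},\qquad
\text{(c)}\ \ \mathfrak M_n^c\asymp n^{-\frac2{2+\gamma}}.
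\]
Rate (a) is attained by \eqref{eq:rhat}--\eqref{eq:fhat}, with $\cR$ replaced by a minimal $n^{-1/(2+\gamma)}$-net if $\gamma\ge2$. The lower bound $n^{-(\alpha+2)/(2\alpha+2)}$ in (b) holds even when the law of $(X,Z)$ is known. The upper bound in (c) holds even when $\cF$ contains all measurable functions bounded by $B$.
\end{theorem}

The lower bounds use finite classes, which depend on $n$. The laws have densities on $[-1,1]^3$ that are bounded above and away from zero, and $f^*$ is the only solution in $\cF$. Thus the rates do not change under a VC condition, density bounds, or identification within $\cF$.

Suppose that $\gamma<2\alpha/(\alpha+2)$ and $\alpha<1+\sqrt5$. Then rate (a) is polynomially faster than $n^{-(\alpha+2)/(2\alpha+2)}$. In this range, a model for the ratio that includes $Y$ gives a better worst-case guarantee than exact knowledge of the first stage. Hence rate (a) cannot follow from any analysis that restricts only $\cF$, the size of the noise, and the law of $(X,Z)$.

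\subsection{Learning without a structural class}
The upper bounds in (b) and (c) convert an estimate $\hat g$ of $g^*=\E[Y|Z=\cdot\,]$ into a structural function, using an estimate $\hat q$ of $q^*$. The construction is an instance of the approachability strategy of \citet{Blackwell56}. Take two independent samples $X_1,\dots,X_n\sim P_X$ and $Z_1,\dots,Z_n\sim Q$. Starting from $u_0=0$, define
\begin{equation}\label{eq:blackwell}
f_i(x)=B\operatorname{sign}\langle u_{i-1},\hat q(x|\cdot)\rangle_{Q_n},\qquad u_i=u_{i-1}+\hat g-f_i(X_i)\hat q(X_i|\cdot),\qquad\bar f=\frac1n\sum_{i=1}^nf_i .
\end{equation}

\begin{lemma}\label{lem:invert}
Suppose that $f^*$, $q^*$, and the fixed functions $\hat g$ and $\hat q$ are bounded by $B$. Then
\[
\E\,\cL(\bar f)\le C\Big(\|\hat g-g^*\|_Q^2+\|\hat q-q^*\|_{P_X\times Q}^2+\frac{\log n}n\Big).
\]
\end{lemma}

\subsection{Necessity of the squared Rademacher complexity}
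Theorem~\ref{thm:minimax} concerns the hardest classes with given exponents. For estimators with values in $\cF$, the Rademacher term is necessary for every class, even when the ratio is known. Define
\[
\bar\Rad_n(\cF)=\sup_{x_1,\dots,x_n}\E\sup_{f\in\cF}\frac1n\sum_{i=1}^n\sigma_if(x_i).
\]
Let $\mathcal P_0$ be the set of laws with $Y\in\{\pm1,\pm2\}$, $Z\in\{\pm1\}$, $f^*\in\cF$, and $r^*(w|z)=1+(3-2|y|)z/2$.

\begin{theorem}\label{thm:class}
There are absolute constants $c,C>0$ such that every nonempty class $\cF$ bounded by $1$ satisfies
\[
c\,\bar\Rad_n(\cF)^2-C\frac{\log n}n\ \le\ \inf_{\tilde f\in\cF}\ \sup_{O\in\mathcal P_0}\E\,\cL(\tilde f)\ \le\ C\,\bar\Rad_n(\cF)^2+C\frac{\log n}n,
\]
where the infimum is over estimators with values in $\cF$.
\end{theorem}

\section{Conclusion}
We determined the minimax projected MSE under entropy conditions on the structural class and on a bounded ratio class, and we showed that importance weighting attains it. The structural class costs its squared Rademacher complexity, and this cost disappears when the treatment ratio is also modeled. Boundedness of the ratio excludes continuous covariates shared by $X$ and $Z$. Our results do not cover that case.

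\appendix

\section{Proofs in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Mathematical tools}
We use symmetrization, Dudley's entropy bound, and the following two standard inequalities \citep{LT91}. The contraction inequality states that $\E\sup_{a\in S}\sum_i\sigma_i\varphi(a_i)\le L\,\E\sup_{a\in S}\sum_i\sigma_ia_i$ for bounded $S\subset\mathbb R^n$ and $L$-Lipschitz $\varphi$. Sudakov's inequality states that the logarithm of the $u$-covering number of a set $S$ in a Euclidean space is at most $Cu^{-2}(\E\sup_{a\in S}\langle G,a\rangle)^2$, where $G$ is a standard Gaussian vector.

\begin{proposition}[\citealp{Hoeffding63}, Section~5]\label{prop:u}
Let $o_1,\dots,o_n$ be i.i.d., let $k$ be a bounded kernel, and let $U_nk=\frac1{n(n-1)}\sum_{i\ne j}k(o_i,o_j)$. For $x>0$, each of the following holds with probability at least $1-2e^{-x}$:
\[
|U_nk-\E k|\le C\|k\|_\infty\sqrt{x/n},\qquad|U_nk-\E k|\le C\big(\sqrt{x\,\E k^2/n}+\|k\|_\infty x/n\big).
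\]
\end{proposition}

\begin{proposition}[\citealp{Rudi13}, Lemma~3.6]\label{prop:cov}
Let $V_1,\dots,V_n$ be i.i.d.\ in the unit ball of a separable Hilbert space. With probability at least $1-\delta$, every $h$ in the space satisfies
\[
\E\langle h,V_1\rangle^2\le\frac2n\sum_{i=1}^n\langle h,V_i\rangle^2+C\|h\|^2\,\frac{\log(n/\delta)}n .
\]
\end{proposition}

The cited lemma covers the case $C\log(n/\delta)/n\le\|\E V_1\otimes V_1\|$, and the other case is trivial. Assumption~\ref{a1} implies $q^*\le B$. Whenever $q^*\le B$, we can take $V_i=q^*(\cdot|Z_i)/B\in L^2(P_X)$ and obtain, with probability at least $1-\delta$,
\begin{equation}\label{eq:cov}
\|Th\|_Q^2\le2\|Th\|_{Q_n}^2+C\,\frac{\log(n/\delta)}n\qquad\text{for all $h$ with }\|h\|_\infty\le2B.
\end{equation}

\begin{proposition}[\citealp{RST17}, Theorem~2(i), rescaled]\label{prop:reg}
Let $Y$ and all functions in a class $\mathcal G$ be bounded by $B^2$. Suppose that the $u$-entropy of $\mathcal G$ in $L^2(\nu)$ is at most $A'u^{-\kappa}$ for all $u>0$ and all empirical measures $\nu$, where $0<\kappa<2$. Then there is an estimator $\hat g$, based on $n\ge15$ copies of $(Y,Z)$, such that
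\[
\E\|\hat g-g^*\|_Q^2\le\inf_{g\in\mathcal G}\|g-g^*\|_Q^2+C(A',B,\kappa)\,n^{-2/(2+\kappa)}.
\]
\end{proposition}

In the rest of this appendix, $t=\log(10n/\delta)$. Thus $2\le t\le C\log(n/\delta)$ and $e^{-t}\le\delta/40$.

\subsection{Proof of Lemma~\ref{lem:ratio}: error of the ratio estimator}
Let $d(r)=\|r-r^*\|_{P\times Q}$, $H(u)=\log\cN(u,\cR)$, and $\zeta=\rho_n+\sqrt{t/n}$. Since $H$ is nonincreasing, \eqref{eq:rho} gives $H(\rho_n)\le n\rho_n^2$. For observations $o=(w,z)$ and $o'=(w',z')$, define
\[
k^{(1)}_r(o,o')=\tfrac12(r^2-r^{*2})(w|z')-(r-r^*)(w|z),\qquad k^{(2)}_r(o,o')=(r-r^*)^2(w|z').
\]
Because $dO=r^*\,d(P\times Q)$, their means are $d(r)^2/2$ and $d(r)^2$. Let $k_r$ denote either family. Boundedness of $r$ and $r^*$ gives
\[
\|k_r\|_\infty\le C,\qquad\|k_r-k_{r'}\|_\infty\le C\|r-r'\|_\infty,\qquad\E k_r^2\le Cd(r)^2 .
\]

Write $G_r=U_nk_r-\E k_r$. For $l\ge0$, let $\pi_lr$ be a point nearest to $r$ in a minimal $2^{-l}\rho_n$-net of $\cR$. Apply the second inequality of Proposition~\ref{prop:u} on the net with $l=0$, taking $x=H(\rho_n)+t$. With probability at least $1-2e^{-t}$, all $r\in\cR$ satisfy
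\[
|G_{\pi_0r}|\le C\big(\zeta(d(r)+\rho_n)+\zeta^2\big).
\]
Next, apply the first inequality to every difference $k_{\pi_lr}-k_{\pi_{l-1}r}$, taking $x=2H(2^{-l}\rho_n)+l+t$. The map $r\mapsto G_r$ is continuous in the sup norm. Hence, with probability at least $1-2e^{-t}$, all $r\in\cR$ satisfy
\[
|G_r-G_{\pi_0r}|\le\frac C{\sqrt n}\sum_{l\ge1}2^{-l}\rho_n\sqrt{2H(2^{-l}\rho_n)+l+t}\le C\zeta^2,
\]
where the last step uses \eqref{eq:rho}.

The average $V_nk_r=n^{-2}\sum_{i,j}k_r(o_i,o_j)$ differs from $U_nk_r$ by at most $C/n$. Therefore, with probability at least $1-\delta$, both families satisfy
\[
|V_nk_r-\E k_r|\le\tfrac14d(r)^2+C\zeta^2\qquad\text{for all }r\in\cR .
\]
The estimator $\hat r$ minimizes $V_nk^{(1)}_r$. For every $r\in\cR$, it follows that
\[
\tfrac14d(\hat r)^2-C\zeta^2\le V_nk^{(1)}_{\hat r}\le V_nk^{(1)}_r\le\tfrac34d(r)^2+C\zeta^2 .
\]
Finally, $\|\hat r-r^*\|_{P_n\times Q_n}^2=V_nk^{(2)}_{\hat r}\le\frac54d(\hat r)^2+C\zeta^2$. \qed

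\subsection{Proof of Lemma~\ref{lem:criterion}: deviation of the criterion}
Write $h_f=f^*-f$ and $\ell_f(W)=Y-f(X)=\varepsilon+h_f(X)$.

\paragraph{Step (i): A dimension-free inequality.}
Let $v$ be a fixed map into a Euclidean space with $\|v(w)\|\le B$, and let $I\subset\{1,\dots,n\}$. We claim that
\begin{equation}\label{eq:hilbert}
S_I=\sup_{f\in\cF}\Big\|\frac1n\sum_{i\in I}\big(\ell_f(W_i)v(W_i)-\E[\ell_fv]\big)\Big\|
\quad\text{satisfies}\quad(\E S_I^t)^{1/t}\le C\Big(\Rad_n(\cF)+\sqrt{\frac tn}\Big).
\end{equation}
By Jensen's inequality, $\E S_I$ is largest for $I=\{1,\dots,n\}$. The part involving $\varepsilon$ does not depend on $f$, and its second moment is at most $C/n$. By symmetrization, the expectation of the other part is at most
\[
2\,\E\sup_{f\in\cF,\ \|u\|\le1}\frac1n\sum_{i=1}^n\sigma_ih_f(X_i)\langle u,v(W_i)\rangle .
\]
Use $ab=\frac14(a+b)^2-\frac14(a-b)^2$ with $a=h_f(X_i)$ and $b=\langle u,v(W_i)\rangle$. The functions $x\mapsto\pm x^2/4$ are $3B/2$-Lipschitz on $[-3B,3B]$. Contraction therefore bounds the last display by
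\[
6B\Big(\Rad_n(\cF)+\E\Big\|\frac1n\sum_{i=1}^n\sigma_iv(W_i)\Big\|\Big)\le6B\Big(\Rad_n(\cF)+\frac B{\sqrt n}\Big).
\]

Replacing $W_i$ by an independent copy changes $S_I$ by at most $B(|\varepsilon_i|+|\varepsilon_i'|+4B)/n$. The Doob martingale differences $D_i$ of $S_I$ thus satisfy $|D_i|\le C(1+|\varepsilon_i|)/n$. They are conditionally centered, so Assumption~\ref{a2} gives $\E[e^{sD_i}|W_1,\dots,W_{i-1}]\le e^{Cs^2/n^2}$ for all real $s$. Hence $S_I-\E S_I$ is sub-Gaussian with variance proxy $C/n$, which proves \eqref{eq:hilbert}.

\paragraph{Step (ii): Decoupling.}
Define
\[
a_{ij}(f)=\ell_f(W_i)r^*(W_i|Z_j)-Th_f(Z_j),\qquad S=\sup_{f\in\cF}\Big\{\frac1n\sum_{j=1}^n\Big(\frac1n\sum_{i=1}^na_{ij}(f)\Big)^2\Big\}^{1/2}.
\]
By the triangle inequality, $|J_n(f,r^*)^{1/2}-\|Th_f\|_{Q_n}|\le S$ for all $f\in\cF$. We use the standard random-partition identity. If $I$ is a uniformly random subset of $\{1,\dots,n\}$, then
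\[
\sum_{i=1}^na_{ij}(f)=a_{jj}(f)+4\,\E_I\Big[\mathbf 1\{j\notin I\}\sum_{i\in I}a_{ij}(f)\Big].
\]
Since $|a_{jj}(f)|\le C(1+|\varepsilon_j|)$, the diagonal contributes at most $C\sqrt t/n$ to $(\E S^t)^{1/t}$.

For the second term, Minkowski's inequality moves $\E_I$ outside the supremum and both norms. Fix $I$ and condition on $(Z_j)_{j\notin I}$, which is independent of $(W_i)_{i\in I}$. The vector $v(w)=(n^{-1/2}r^*(w|Z_j))_{j\notin I}$ has norm at most $B$. By the moment restriction, almost surely $\int\ell_fv\,dP=(n^{-1/2}Th_f(Z_j))_{j\notin I}$ for all $f$. Thus \eqref{eq:hilbert} applies and gives $(\E S^t)^{1/t}\le C(\Rad_n(\cF)+\sqrt{t/n})$. By Markov's inequality, $S$ is at most $e$ times this bound with probability at least $1-e^{-t}$.

\paragraph{Step (iii): Changing the weights.}
For every function $r$, the triangle and Cauchy--Schwarz inequalities give
\[
|J_n(f,r)^{1/2}-J_n(f,r^*)^{1/2}|\le\|\ell_f\|_{P_n}\|r-r^*\|_{P_n\times Q_n}.
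\]
Since $\E\exp(\sum_i\varepsilon_i^2/B^2)\le2^n$, we have $\|\varepsilon\|_{P_n}^2\le B^2(\log2+t/n)$ with probability at least $1-e^{-t}$. Also, $\delta>e^{-n}$ implies $t\le Cn$. On this event, $\sup_f\|\ell_f\|_{P_n}\le C$. Combining this with Step~(ii) proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}: the oracle inequality}
Since $\cL(\hat f)\le4B^2$, we may assume $\delta/4>e^{-n}$. Choose $f_0\in\cF$ with $\cL(f_0)\le\inf_\cF\cL+1/n$. By Bernstein's inequality, $\|Th_{f_0}\|_{Q_n}^2\le2\cL(f_0)+Ct/n$ with probability at least $1-\delta/4$. Apply Lemma~\ref{lem:ratio}, Lemma~\ref{lem:criterion}, and \eqref{eq:cov}, each at level $\delta/4$, and put
\[
\Gamma^2=\inf_{r\in\cR}\|r-r^*\|_{P\times Q}^2+\Rad_n(\cF)^2+\rho_n^2+t/n .
\]
On the intersection of the four events,
\[
\|Th_{\hat f}\|_{Q_n}\le J_n(\hat f,\hat r)^{1/2}+C\Gamma\le J_n(f_0,\hat r)^{1/2}+C\Gamma\le\|Th_{f_0}\|_{Q_n}+C\Gamma .
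\]
Squaring and applying \eqref{eq:cov} proves the first claim.

For \eqref{eq:new}, Dudley's bound gives $\Rad_n(\cF)\le C\,\mathcal C_B(\cF)/\sqrt n$. The choice $\rho_n=Cn^{-1/(2+\gamma)}$ satisfies \eqref{eq:rho}, and $(\log n)/n\le Cn^{-2/(2+\gamma)}$. \qed

\subsection{Proof of Corollary~\ref{cor:mse}}
Note that $\Delta\le1$ and $\rho_n>0$ force $\delta/4>e^{-n}$. By Lemmas~\ref{lem:ratio}--\ref{lem:criterion} and \eqref{eq:cov}, with probability at least $1-3\delta/4$, we have $J_n(f^*,\hat r)\le C\Delta^2$ and $J_n(f,\hat r)\ge c\cL(f)-C\Delta^2$ for all $f\in\cF$. Symmetrization, contraction, and the bounded differences inequality give $\sup_f|\|f\|_{P_n}^2-\|f\|_{P_X}^2|\le C\Delta$ with probability at least $1-\delta/4$.

Put $h=\hat f_\lambda-f^*$ and $V=c\|Th\|_Q^2+\lambda\|h\|_{P_X}^2$. Compare the objective at $\hat f_\lambda$ and at $f^*$. Since $\lambda\le\Delta$, this gives $V\le C\Delta^2+2\lambda|\langle f^*,h\rangle_{P_X}|$. The source condition and the spectral interpolation inequality give
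\[
\lambda|\langle f^*,h\rangle_{P_X}|\le\lambda B\|Th\|_Q^\beta\|h\|_{P_X}^{1-\beta}\le C\lambda^{(1+\beta)/2}\sqrt V=C\Delta\sqrt V .
\]
Thus $V\le C\Delta^2$, which implies both claims. \qed

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:invert}}
Condition on $Z_1,\dots,Z_n$, and let unmarked norms and inner products be those of $L^2(Q_n)$. Put $Kf=\int f(x)\hat q(x|\cdot)\,dP_X(x)$ and $\xi=\|\hat g-Kf^*\|$. The definition of $f_i$ ensures that
\[
\langle u_{i-1},Kf_i\rangle=B\int|\langle u_{i-1},\hat q(x|\cdot)\rangle|\,dP_X(x)\ge\langle u_{i-1},Kf^*\rangle .
\]
The increment $u_i-u_{i-1}$ has conditional mean $\hat g-Kf_i$ and norm at most $B+B^2$. Therefore,
\[
\E\|u_i\|^2\le\E\|u_{i-1}\|^2+2\xi\,\E\|u_{i-1}\|+C .
\]
Summing shows that $a=\max_{i\le n}\E\|u_i\|^2$ satisfies $a\le2n\xi\sqrt a+Cn$. Hence $a\le C(n^2\xi^2+n)$. Moreover,
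\[
\hat g-K\bar f=\frac{u_n}n+\frac1n\sum_{i=1}^n\big(f_i(X_i)\hat q(X_i|\cdot)-Kf_i\big).
\]
The summands are bounded martingale differences, so $\E\|\hat g-K\bar f\|^2\le C(\xi^2+1/n)$.

Let $d=\|\hat q-q^*\|_{P_X\times Q_n}$. The Cauchy--Schwarz inequality gives
\[
\xi\le\|\hat g-g^*\|+Bd,\qquad\|T(\bar f-f^*)\|\le\|K\bar f-\hat g\|+\xi+2Bd .
\]
Squaring and averaging over the $Z_j$ gives the asserted bound for $\E\|T(\bar f-f^*)\|_{Q_n}^2$. To pass to $\E\cL(\bar f)$, apply \eqref{eq:cov} with $\delta=1/n$, and use $\cL(\bar f)\le4B^2$ on the exceptional event. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: upper bounds}
For $\gamma<2$, take $\rho_n=Cn^{-1/(2+\gamma)}$. For any $\gamma$, a minimal $n^{-1/(2+\gamma)}$-net of $\cR$ has log-cardinality at most $An^{\gamma/(2+\gamma)}$, so it satisfies \eqref{eq:rho} with $\rho_n=\sqrt A\,n^{-1/(2+\gamma)}$. In either case, if $r^*\in\cR$, the approximation error plus $\rho_n^2$ is at most $Cn^{-2/(2+\gamma)}$.

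\paragraph{Part (a).}
Since $|\varepsilon|\le2B$, Assumption~\ref{a2} holds with $3B$ in place of $B$. The truncated form of Dudley's bound gives
\[
\Rad_n(\cF)\le C\inf_{s>0}\Big(s+\frac1{\sqrt n}\int_{\min\{s,2B\}}^{2B}u^{-\alpha/2}\,du\Big).
\]
Thus $\Rad_n(\cF)^2$ is at most $C/n$ for $\alpha<2$, $C(\log n)^2/n$ for $\alpha=2$, and $Cn^{-2/\alpha}$ for $\alpha>2$. The first two are at most $Cn^{-2/(2+\gamma)}$. Integrating Theorem~\ref{thm:main} over $\delta$ proves (a).

\paragraph{Reduction for parts (b) and (c).}
We may assume that $n$ is large, since the zero estimator has bounded risk. Split the data into six folds of equal size $m=\lfloor n/6\rfloor$. The members of $\cR$ that ignore $y$ satisfy the same entropy bound up to a constant. Apply Lemma~\ref{lem:ratio} to the pair $(X,Z)$ and a net of this subclass. The first fold then gives $\hat q$ with
\[
\E\|\hat q-q^*\|_{P_X\times Q}^2\le Cn^{-2/(2+\gamma)}.
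\]
We use the second and third folds to construct $\hat g$, and the fourth and fifth for \eqref{eq:blackwell}. Clipping $\hat g$ to $[-B,B]$ does not increase its error. By Lemma~\ref{lem:invert}, it remains to bound $\E\|\hat g-g^*\|_Q^2$.

\paragraph{Part (c).}
Fit $\hat r$ on the second fold. On the third, set $\hat g=m^{-1}\sum_iY_i\hat r(W_i|\cdot)$. Given $\hat r$, the integrated squared bias is at most $B^2\|\hat r-r^*\|_{P\times Q}^2$, and the integrated variance is at most $B^4/m$. By Lemma~\ref{lem:ratio}, $\E\|\hat g-g^*\|_Q^2\le Cn^{-2/(2+\gamma)}$. This argument uses no property of $\cF$ other than boundedness.

\paragraph{Part (b).}
On the second fold, define $\hat Kf=m^{-1}\sum_if(X_i)\hat q(X_i|\cdot)$, and let $\mathcal G=\{\hat Kf:f\in\cF\}$. This class is bounded by $B^2$. As in part (c), $\E\|\hat Kf^*-g^*\|_Q^2\le Cn^{-2/(2+\gamma)}$.

We bound the entropy of $\mathcal G$ by the usual argument for products of entropy numbers \citep{CS90}. Fix an empirical measure $\nu$, and let $G$ be a standard Gaussian vector in $L^2(\nu)$. Then
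\[
\E\sup_{\|h\|_\infty\le\eta}\langle G,\hat Kh\rangle_\nu\le\frac\eta m\sum_i\E|\langle G,\hat q(X_i|\cdot)\rangle_\nu|\le B\eta .
\]
Cover $\cF$ by sup-norm balls of radius $\eta$, and apply Sudakov's inequality to the image of each ball. The $u$-entropy of $\mathcal G$ in $L^2(\nu)$ is then at most $A\eta^{-\alpha}+C\eta^2/u^2$. With $\eta=u^{2/(\alpha+2)}$, this is at most $Cu^{-\kappa}$, where $\kappa=2\alpha/(\alpha+2)<2$. Apply Proposition~\ref{prop:reg} on the third fold. Since $2/(2+\kappa)=(\alpha+2)/(2\alpha+2)$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: lower bounds}
In this subsection, $Y,X,Z$ take values in $[-1,1]$. Densities and inner products are taken with respect to the uniform probability measure. Let $s$ be the sign function, and let $\phi_1,\phi_2,\dots$ be the Rademacher functions, which are independent uniform signs under this measure. We check entropy conditions as follows: a class with sup-norm diameter at most $D$ and log-cardinality at most $D^{-\alpha}$ has entropy exponent $\alpha$. We use the standard mixture method with $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, Pinsker's inequality, and Assouad's lemma \citep{Tsybakov09}.

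\paragraph{Step (i): The term $n^{-2/(2+\gamma)}$ in all three models.}
Let $\eta=c_0n^{-1/(2+\gamma)}$ with $c_0\le1/4$, and let $M=\lceil4e^{2n\eta^2}\rceil$. For $\theta\in\{\pm1\}$ and $j\le M$, let $O_{\theta,j}$ have density
\[
1+\eta\,\phi_j(z)\big(s(x)+\theta s(y)\big).
\]
Both $P$ and $Q$ are uniform. Hence this density is $r^*$, and $q^*=1+\eta\phi_j(z)s(x)$. Direct integration gives
\[
\E[Y-f(X)|Z=z]=-\langle f,1\rangle+\eta\,\phi_j(z)\big(\theta/2-\langle f,s\rangle\big).
\]
Thus $f^*=\theta s/2$ is the only solution in $\cF=\{\pm s/2\}$, a class that has every entropy exponent. Let $\cR$ consist of the $3M$ ratios above. Its diameter is at most $4\eta$, and $\log|\cR|\le2n\eta^2+\log15\le(4\eta)^{-\gamma}$ if $c_0$ is small enough in terms of $\gamma$.

The mixture $\bar O_\theta=M^{-1}\sum_jO_{\theta,j}^n$ has $\chi^2$ divergence $((1+2\eta^2)^n-1)/M\le1/4$ from the uniform law. Hence $\mathrm{TV}(\bar O_1,\bar O_{-1})\le1/2$. For any estimator $\tilde f$, there is therefore a pair $(\theta,j)$ under which $\theta\langle\tilde f,s\rangle\le0$ with probability at least $1/4$. On this event, $\cL(\tilde f)\ge\eta^2/4$.

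\paragraph{Step (ii): The term $n^{-2/\alpha}$ in (a).}
Hiding a single direction among many does not suffice here, because an unbounded estimator can fit all candidate directions at once. We use laws with one or two hidden directions, whose moment equations are incompatible.

Let $M=1+2^{n+4}$ and $\eta=\frac14(2\log M)^{-1/\alpha}$, so that $\eta\asymp n^{-1/\alpha}$. Let $\psi(y)=1$ if $|y-\eta/4|\le1/2$, and $\psi(y)=-1$ otherwise. Then $\langle\psi,1\rangle=0$ and $\langle\psi,y\rangle=\eta/4$. For each $S\subset\{1,\dots,M\}$ with one or two elements, let $O_S$ have density $\pi_S(w)r_0(w|z)$, where
\[
\pi_S(w)=1+\frac14\psi(y)\sum_{j\in S}\phi_j(x),\qquad r_0(w|z)=1+\frac12\psi(y)s(z).
\]
The law $P$ has density $\pi_S$, and $Q$ is uniform. Thus $r^*=r_0$ for every $S$, and we take $\cR=\{r_0\}$. Under $O_S$,
\begin{equation}\label{eq:hidden}
\E[Y-f(X)|Z=z]=-\langle f,1\rangle+\frac{s(z)}8\Big(\eta-\sum_{j\in S}\langle f,\phi_j\rangle\Big).
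\end{equation}
Let $\cF$ consist of the functions
\[
f_{\{j\}}=\eta\Big(\phi_j+\frac1M\sum_{k\le M,\,k\ne j}\phi_k\Big),\qquad f_{\{j,k\}}=\frac\eta2(\phi_j+\phi_k).
\]
By \eqref{eq:hidden}, $f_S$ is the only solution in $\cF$ under $O_S$. The diameter of $\cF$ is at most $4\eta$, and $\log|\cF|\le2\log M=(4\eta)^{-\alpha}$.

Fix $j$. For $k,l\ne j$,
\[
\int\frac{\pi_{\{j,k\}}\pi_{\{j,l\}}}{\pi_{\{j\}}}=1+\frac1{16}\int\frac{\phi_k\phi_l}{\pi_{\{j\}}}.
\]
By independence of the Rademacher functions, this equals $1$ if $k\ne l$. It is at most $2$ if $k=l$. The factor $r_0$ integrates to one over $z$, so
\[
\chi^2\Big(\frac1{M-1}\sum_{k\ne j}O_{\{j,k\}}^n\ \Big\|\ O_{\{j\}}^n\Big)\le\frac{2^n}{M-1}=\frac1{16}.
\]
These two laws are therefore within $1/8$ in total variation.

Given an estimator $\tilde f$, put $b_j=\langle\tilde f,\phi_j\rangle$ and
\[
p_*=\max_SO_S^n\Big(\Big|\eta-\sum_{j\in S}b_j\Big|\ge\frac\eta3\Big).
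\]
Draw an ordered pair $j\ne k$ uniformly, and then draw the data from $O_{\{j,k\}}^n$. At least one of the events
\[
|b_j-\eta|\ge\eta/3,\qquad|b_k-\eta|\ge\eta/3,\qquad|b_j+b_k-\eta|\ge\eta/3
\]
must occur. Conditioning on $j$ and using the total variation bound shows that the first has probability at most $p_*+1/8$. The same holds for the second, and the third has probability at most $p_*$. Hence $p_*\ge1/4$. By \eqref{eq:hidden}, some $O_S$ has $\cL(\tilde f)\ge\eta^2/576$ with probability at least $1/4$.

\paragraph{Step (iii): The term $n^{-(\alpha+2)/(2\alpha+2)}$ in (b).}
Let $k$ be the smallest power of two that is at least $n^{\alpha/(2\alpha+2)}$, and let $\eta=k^{-1/\alpha}/4$. Let $H$ be a $k\times k$ Hadamard matrix, and write $a(x)=\max\{1,\lceil k|x|\rceil\}$. Fix the law of $(X,Z)$ to have density
\[
q^*(x|z)=1+\tfrac12s(x)s(z)H_{a(x),a(z)}.
\]
Its marginals are uniform, and we take $\cR=\{q^*\}$. Let $\cF$ consist of the functions $f_\omega(x)=\eta s(x)\omega_{a(x)}$ for $\omega\in\{\pm1\}^k$. Its diameter is $2\eta$, and $k\log2\le(2\eta)^{-\alpha}$. With $d_H$ denoting the Hamming distance,
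\[
Tf_\omega(z)=\frac{\eta s(z)}{2k}(H^\top\omega)_{a(z)},\qquad\|T(f_\omega-f_{\omega'})\|_Q^2=\frac{\eta^2}{k^2}\,d_H(\omega,\omega').
\]
Given $(X,Z)$, let $Y$ have density $1+2s(y)Tf_\omega(Z)$. This density is at least $3/4$ and has mean $Tf_\omega(Z)$. Thus $f_\omega$ is the only solution in $\cF$.

If $d_H(\omega,\omega')=1$, bounding the Kullback--Leibler divergence of one observation by its $\chi^2$ divergence shows that the divergence between the two samples is at most $8n\eta^2/k^2\le1/2$. Their total variation distance is then at most $1/2$. Assouad's lemma gives $\max_\omega\E\,d_H(\hat\omega,\omega)\ge k/4$ for any estimator $\hat\omega$. Take $\hat\omega$ to minimize $\|T(\tilde f-f_{\omega'})\|_Q$ over $\omega'$. By the triangle inequality, $\cL(\tilde f)\ge\eta^2d_H(\hat\omega,\omega)/(4k^2)$. Therefore
\[
\max_\omega\E\,\cL(\tilde f)\ge\frac{\eta^2}{16k}\ge c\,n^{-(\alpha+2)/(2\alpha+2)} .
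\]
The three steps prove all the lower bounds. \qed

\subsection{Proof of Theorem~\ref{thm:class}}
The upper bound follows from Theorem~\ref{thm:main} with a singleton ratio class and $\Rad_n\le\bar\Rad_n$. We prove the lower bound.

\paragraph{Step (i): Growth of the complexity.}
Let $b(m)=m\bar\Rad_m(\cF)$ and $b(0)=0$. By Jensen's inequality, $b$ is nondecreasing. For $1\le m\le n$, repeat each of $m$ points $k=\lfloor n/m\rfloor$ times. Jensen's and Khintchine's inequalities give
\[
b(n)\ge b(km)\ge\E|\sigma_1+\dots+\sigma_k|\,b(m)\ge\sqrt{k/2}\,b(m).
\]
Since $k\ge n/(2m)$, we obtain $b(m)\le2\sqrt{m/n}\,b(n)$.

\paragraph{Step (ii): Construction.}
Choose points $x_1,\dots,x_n$ and functions $f_\sigma\in\cF$, for $\sigma\in\{\pm1\}^n$, such that $\E_\sigma\sum_i\sigma_if_\sigma(x_i)\ge b(n)-1$. Let $a=1/32$. Given $\sigma$, generate an observation as follows.
\begin{enumerate}
\item Draw independent uniform indices $I,I'$, and set $X=x_I$.
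\item Let $S$ equal $\sigma_I$ with probability $a$, $-\sigma_{I'}$ with probability $a$, and an independent uniform sign otherwise. Then $\E S=0$.
\item Let $|Y|=(3-S)/2$. Draw $U$ uniformly from $[0,1]$, and let $Y$ be positive exactly when $U\le(1+\mu_S/|Y|)/2$, where $\mu_s=\E[f_\sigma(X)|S=s]$.
\item Let $Z=S$ with probability $3/4$, and $Z=-S$ otherwise.
\end{enumerate}
The ratio is $1+(3-2|y|)z/2$. Also, $\E[Y-f_\sigma(X)|S]=0$, which implies the moment restriction. The law thus belongs to $\mathcal P_0$, with $f^*=f_\sigma$. For any $h$, we have $Th(z)=\E h(X)+\frac z2\E[Sh(X)]$. Writing $\bar\sigma=n^{-1}\sum_i\sigma_i$, we obtain
\begin{equation}\label{eq:classlow}
\cL(f)^{1/2}\ge\frac12\E[S(f_\sigma-f)(X)]=\frac a{2n}\sum_{i=1}^n(\sigma_i-\bar\sigma)(f_\sigma-f)(x_i).
\end{equation}

\paragraph{Step (iii): Conclusion.}
Let $\sigma$ be uniform. Let $\Omega$ collect all auxiliary randomness in the $n$ observations and in the estimator, so that $\Omega$ is independent of $\sigma$. Let $\mathcal J$ be the set of coordinates of $\sigma$ that are read in item~2. It is determined by $\Omega$, and $\E|\mathcal J|\le2an$. Since $\tilde f\in\cF$, Step~(i) gives
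\[
\E\sum_{i\in\mathcal J}\sigma_i\tilde f(x_i)\le\E\,b(|\mathcal J|)\le2\sqrt{2a}\,b(n)=b(n)/2 .
\]
Given $\Omega$ and $\sigma_{\mathcal J}$, the data depend on the remaining signs only through the positions of the two thresholds of item~3 among $U_1,\dots,U_n$. Hence $\tilde f$ ranges over a fixed list of at most $(n+1)^2$ functions. The maximal inequality for sub-Gaussian variables gives
\[
\E\sum_{i\notin\mathcal J}\sigma_i\tilde f(x_i)\le2\sqrt{n\log(n+1)} .
\]
Substitute both bounds and $\E|\bar\sigma|\le n^{-1/2}$ into \eqref{eq:classlow}. This yields
\[
\E\,\cL(\tilde f)^{1/2}\ge\frac a4\bar\Rad_n(\cF)-C\sqrt{\frac{\log n}n}.
\]
Jensen's inequality and $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$ complete the proof. \qed

\end{document}
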